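# THE SELF-ADAPTIVE GOLDEN RATIO PROJECTION ALGORITHM ON STRONGLY PSEUDO-CONVEX PROBLEMS: EXACT PARAMETER RANGE AND WORST-CASE ORDER $\kappa^{3/2}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two golden ratio projection algorithms of Chu and Zhang use a self-adaptive step-size with a parameter $\mu$. Their convergence theorems require $\mu<2\eta/L$, where $\eta$ is the modulus of strong pseudo-monotonicity and $L$ is the Lipschitz constant. We study the case where the operator is a gradient and the starting points are feasible. Each algorithm converges on all such problems, for all initial step-sizes, if and only if $\mu\le1$. If $\mu\le 1$ and the initial step-size is at least $\mu/L$, the R-linear factor is at most $1-c\kappa^{-3/2}$, where $\kappa=L/\eta$ and $c$ depends only on $\mu$ and the averaging parameter $\psi$. For the non-alternating algorithm, the exponent $3/2$ is attained in an infinite-dimensional Hilbert space whenever $\psi/(\psi-1)$ is not an integer, which includes the golden ratio. The constant step-size $\mu/L$ gives exponent $1$, so the longer steps accepted by the rule can cost a factor of order $\sqrt\kappa$.

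**Keywords.** Strongly pseudo-monotone, Golden ratio algorithm, Self-adaptive step-size, Pseudo-convex minimization, Worst-case rate.

## 1. Introduction

Let $H$ be a real Hilbert space, let $C\subset H$ be nonempty, closed and convex, and let $A:H\to H$. The variational inequality VI$(A,C)$ asks for $x^*\in C$ with

$$\langle Ax^*,y-x^*\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$

Suppose that $A$ is $\eta$-strongly pseudo-monotone and $L$-Lipschitz continuous, and put $\kappa=L/\eta$. The projection method then converges linearly for fixed step-sizes below $2\eta/L^2$ [4]. Shehu, Dong and Liu [10] used the self-adaptive version

$$x_{n+1}=P_C(w_n-\lambda_nAw_n),\qquad
\lambda_{n+1}=\min\Big\{\lambda_n,\ \frac{\mu\|w_n-x_{n+1}\|}{\|Aw_n-Ax_{n+1}\|}\Big\},\tag{1.2}$$

where a quotient with zero denominator is read as $+\infty$. Following Malitsky's golden ratio averaging [8], Chu and Zhang [2] chose

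$$w_n=\theta x_n+(1-\theta)w_{n-1},\qquad \theta=\frac{\psi-1}{\psi},\tag{1.3}$$

either at every step or at every other step. They proved R-linear convergence for $\mu<\min\{\sqrt{2\lambda_1\eta},2\eta/L\}$, with a factor of the form $1-O(\kappa^{-2})$.

The constants that the rule is meant to avoid therefore return through $\mu$. For general operators this is unavoidable. Take $H=C=\mathbb C$, $Az=(\eta+i)z$, $L=|\eta+i|$ and $\lambda_1=\mu/L$. The step-size stays constant, and both algorithms diverge when $\theta\mu>2\eta/L$. This example depends on rotation, which suggests the following question.

*If $A$ is a gradient, which values of $\mu$ work without any knowledge of $\eta$ and $L$, and how fast are the algorithms then?*

For convex functions, Malitsky and Mishchenko [9] showed that step-sizes built from quotients like the one in (1.2) suffice for gradient descent. Their proof uses convexity. For strongly quasi-convex functions, Lara, Marcavillaca and Vuong [7] proved linear convergence of the gradient method with step-sizes restricted by the constants of the problem. If only a secant inequality and an error bound relative to the solution are assumed, the order $\kappa^2$ is optimal [3]. Extragradient methods with adaptive step-sizes are studied in [13], and operator extrapolation attains the order $\kappa$ when the constants are known [6]. The sharp parameter range in [11] concerns Malitsky's method, which does not evaluate $A$ at the average. To our knowledge, neither the exact range of $\mu$ nor the exact order of (1.2)–(1.3) has been determined for gradient operators.

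Our aim is to answer the question above. For $A=\nabla f$ and starting points in $C$, we prove the following.

- Both algorithms converge on every problem, for every $\lambda_1>0$, if $\mu\le1$. For every $\mu>1$, each can cycle on a smooth strongly convex function.
- If $\mu\le1$ and $\lambda_1\ge\mu/L$, both have R-linear factor at most $1-\mu\theta^2/(97\kappa^{3/2})$.
- For the non-alternating algorithm with $\mu\le 1$ and $1/\theta\notin\mathbb N$, the exponent $3/2$ cannot be lowered, even for $C=H=L^2(\mathbb R)$. In our example the rule accepts, at every iteration, a step-size of order $\sqrt\kappa/L$. The much shorter step-size $\mu/L$ would be faster by a factor of order at least $\sqrt\kappa$.

Section 2 collects definitions and lemmas. Section 3 states the algorithms and proves their convergence. Sections 4 and 5 show that the range of $\mu$ and the exponent are sharp.

## 2. Preliminaries

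**Definition 2.1.** A mapping $A:H\to H$ is *$\eta$-strongly pseudo-monotone*, where $\eta>0$, if for all $x,y\in H$,

$$\langle Ay,x-y\rangle\ge0\ \Longrightarrow\ \langle Ax,x-y\rangle\ge\eta\|x-y\|^2.$$

We call a differentiable function *strongly pseudo-convex* if its gradient has this property.

**Definition 2.2.** The *R-linear factor* of a sequence $x_n\to x^*$ is $\limsup_n\|x_n-x^*\|^{1/n}$.

The metric projection $P_C$ is nonexpansive and satisfies

$$\langle x-P_Cx,P_Cx-y\rangle\ge0,\quad\forall x\in H,\ y\in C.\tag{2.1}$$

**Lemma 2.3.** Let $A$ be $\eta$-strongly pseudo-monotone, let $p(t)=\langle A(w-td),d\rangle$, and let $t<t'$.

(i) If $p(t')\ge0$, then $p(t)\ge\eta(t'-t)\|d\|^2$.

(ii) If $p(t)\le0$, then $p(t')\le-\eta(t'-t)\|d\|^2$.

*Proof.* Apply Definition 2.1 to $w-td$ and $w-t'd$ in both orders. □

**Lemma 2.4.** Let $f$ be differentiable, and suppose that $f(y)\le f(x)$ implies $\langle\nabla f(x),x-y\rangle\ge\eta\|x-y\|^2$. Then $\nabla f$ is $\eta$-strongly pseudo-monotone.

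*Proof.* Let $x\ne y$ and $\langle\nabla f(y),x-y\rangle\ge0$. The hypothesis, with $x$ and $y$ exchanged, excludes $f(x)\le f(y)$. Hence $f(y)<f(x)$, and the hypothesis applies. □

**Lemma 2.5.** ([12]) Let $(y_i,g_i,f_i)$ be finitely many triples in $\mathbb R^N\times\mathbb R^N\times\mathbb R$. There is a convex function with $L$-Lipschitz gradient that has value $f_i$ and gradient $g_i$ at each $y_i$ if and only if

$$f_j\ge f_i+\langle g_i,y_j-y_i\rangle+\frac1{2L}\|g_i-g_j\|^2,\quad\forall i,j.$$

## 3. Golden ratio projection algorithms for gradient operators

**Assumption 1.**

(i) $A=\nabla f$ for a differentiable function $f:H\to\mathbb R$.

(ii) $A$ is $\eta$-strongly pseudo-monotone and $L$-Lipschitz continuous, with $L\ge\eta$.

Problem (1.1) then has a unique solution $x^*$ [5], and

$$\langle Aw,w-x^*\rangle\ge\eta\|w-x^*\|^2,\quad\forall w\in C.\tag{3.1}$$

Integrating along segments shows that $x^*$ minimizes $f$ on $C$.

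In both algorithms of [2] we allow any $\mu>0$, $\psi>1$ and $\lambda_1>0$, and we take $x_1,w_0\in C$.

> **Algorithm 1 (golden ratio projection).** For $n\ge1$, compute $w_n$ by (1.3), and then $x_{n+1}$ and $\lambda_{n+1}$ by (1.2).

> **Algorithm 2 (alternating golden ratio projection).** Proceed as in Algorithm 1, but set $w_n=x_n$ when $n$ is even.

**Remark 3.1.** Put $d_n=w_n-x_{n+1}$. Both algorithms have the form

$$w_{n+1}=w_n-\theta_nd_n,\qquad\theta_n\in\{\theta,1\},$$

and $w_n\in C$. If $d_n=0$, then $w_n=x^*$ and the iteration stays there. The step-sizes decrease to a limit $\lambda\ge\min\{\lambda_1,\mu/L\}$.

**Theorem 3.2.** Suppose that Assumption 1 holds and $0<\mu\le1$. Let $\lambda=\lim\lambda_n$ and $\Gamma=\min\{\sqrt\kappa,\,1+\lambda L\}$. Then the sequence $\{x_n\}$ of Algorithm 1 or Algorithm 2 converges to $x^*$ with R-linear factor at most $1-\rho$, where

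$$\rho=\frac{\theta}{\kappa}\Big(\frac1{\lambda L}+\frac{96\,\Gamma}{\theta}\Big)^{-1}.$$

In particular, $\rho\ge\mu\theta^2/(97\kappa^{3/2})$ if $\lambda_1\ge\mu/L$.

*Proof.* Write $d=d_n$, $p(t)=\langle A(w_n-td),d\rangle$ and $b_n=p(0)$. By (2.1) with $y=w_n$, we have $b_n\ge\|d\|^2/\lambda_n$. The step-size rule and $\mu\le1$ give

$$p(1)\ge b_n-\frac{\mu}{\lambda_{n+1}}\|d\|^2\ge-\epsilon_n\|d\|^2,\qquad
\epsilon_n:=\frac1{\lambda_{n+1}}-\frac1{\lambda_n}\to0.\tag{3.2}$$

Let $t_n=1-\epsilon_n/\eta$. By Lemma 2.3(ii) and (3.2), $p(t)\ge0$ for all $t\le t_n$. From now on, let $n$ be so large that

$$t_n\ge\tfrac34,\qquad L(1-t_n)^2\le\frac{\theta\eta}{16},\qquad\lambda_n\le\min\Big\{2\lambda,\ \lambda+\frac1L\Big\}.$$

Lemma 2.3(i) gives $p\ge\eta\|d\|^2/4$ on $[0,\frac12]$, so

$$I:=\int_0^{\theta/2}p(t)\,dt\ge\frac{\theta\eta}{8}\|d\|^2.\tag{3.3}$$

On $[t_n,1]$, Lipschitz continuity gives $p\ge-L(1-t_n)\|d\|^2$. Hence

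$$f(w_n)-f(w_{n+1})=\int_0^{\theta_n}p(t)\,dt\ge I-\frac{\theta\eta}{16}\|d\|^2\ge\frac I2 .$$

We distinguish two cases.

- If $b_n\ge L\|d\|^2/\Gamma$, then $p(t)\ge b_n-Lt\|d\|^2\ge b_n/2$ on $[0,\theta/(2\Gamma)]$. Thus $I\ge\theta b_n/(4\Gamma)$.
- If $b_n<L\|d\|^2/\Gamma$, then $\Gamma<\lambda_nL\le1+\lambda L$, so $\Gamma=\sqrt\kappa$. Now (3.3) gives $I\ge\theta L\|d\|^2/(8\Gamma^2)\ge\theta b_n/(8\Gamma)$.

In both cases,

$$f(w_n)-f(w_{n+1})\ge\frac{\theta}{16\Gamma}\,b_n.\tag{3.4}$$

Next let $h_n=\langle Aw_n,w_n-x^*\rangle\ge0$. By (2.1) with $y=x^*$,

$$\langle d,w_n-x^*\rangle\ge\|d\|^2+\lambda_n(h_n-b_n).$$

Since $\theta\le\theta_n\le1$, it follows that

$$\|w_{n+1}-x^*\|^2\le\|w_n-x^*\|^2-2\theta\lambda h_n+4\lambda b_n.\tag{3.5}$$

Define

$$\mathcal E_n=\|w_n-x^*\|^2+\frac{64\lambda\Gamma}{\theta}\big(f(w_n)-f(x^*)\big).$$

By (3.4) and (3.5), $\mathcal E_{n+1}\le\mathcal E_n-2\theta\lambda h_n$. By Lipschitz continuity and (3.1),

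$$f(w_n)-f(x^*)\le h_n+\frac L2\|w_n-x^*\|^2\le\frac32\kappa h_n .$$

Therefore $\mathcal E_n\le(1/\eta+96\lambda\Gamma\kappa/\theta)h_n=\theta\lambda h_n/\rho$, and $\mathcal E_{n+1}\le(1-2\rho)\mathcal E_n$.

Finally, $\|x_{n+1}-x^*\|\le(1+\lambda_1L)\|w_n-x^*\|$ and $\sqrt{1-2\rho}\le1-\rho$. The last assertion follows from $\lambda L\ge\mu$ and $\Gamma\le\sqrt\kappa$. □

**Remark 3.3.** The order improves to $\kappa$ in two situations.

(a) If $\lambda_1=\mu/L$, the step-size is constant and $\Gamma\le2$. Thus $\rho\ge\mu\theta^2/(193\kappa)$.

(b) If $f$ is also convex and $\mu<1$, then $p$ is nonincreasing, and (3.2) gives $p(1)\ge(1-\mu)b_n/2$ for large $n$. So (3.4), and with it the bound $1-\rho$, holds with $\Gamma=1/(8(1-\mu))$. This gives the order $\kappa$ for every $\lambda_1\ge\mu/L$.

## 4. Sharpness of the parameter range

**Theorem 4.1.** Let $\mu>1$ and $\psi>1$. For each of Algorithms 1 and 2, there are a dimension $N$, a strongly convex function with Lipschitz gradient on $C=\mathbb R^N$, and starting points for which $\lambda_n\equiv1$ and $\{x_n\}_{n\ge2}$ is periodic and nonconstant.

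*Proof.* Let $\epsilon=\min\{\mu-1,\frac12\}$. Put $\beta=\theta$ for Algorithm 1 and $\beta=1-\theta\epsilon$ for Algorithm 2. Choose $N$ with $(N-1)\epsilon(1-\beta)>1$, and read indices modulo $N$.

Let $g_i=e_i-\frac1N\sum_je_j$, where $(e_i)$ is the standard basis. Since $\sum_ig_i=0$, there are points $b_i$ with $b_{i+1}=b_i-\beta g_i$ for all $i$. Put $c_i=b_i-g_i$. For $1\le k<N$ we have $\langle g_i,b_{i+k}-b_i\rangle=-\beta(1-k/N)$. Consequently, for all $i,j$,

$$\langle g_i,c_j-b_i\rangle<\frac1N,\qquad
\langle g_i,b_j-c_i\rangle\ge(1-\beta)\Big(1-\frac1N\Big)>\frac1{\epsilon N},$$

and for $j\ne i$,

$$\langle g_i,b_j-b_i\rangle<0,\qquad\langle g_i,c_j-c_i\rangle>0.$$

Consider the triples $(b_i,g_i,0)$ and $(c_i,-\epsilon g_i,1/N)$, each consisting of a point, a gradient and a value. The four inequalities say that the affine function of each triple lies strictly below the prescribed value at every other point.

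For Algorithm 2, add the triples $(c_i',0,-\gamma)$, where $c_i'=b_i-(1-\epsilon)g_i$. The point $c_i'$ lies strictly between $b_i$ and $b_{i+1}$, so all the previous affine functions are negative there. For small $\gamma>0$, the strict inequalities hold for all pairs except pairs of added triples, and those have equal values and zero gradients.

Now replace each original triple $(y,g,\phi)$ by $(y,g-\eta y,\phi-\frac\eta2\|y\|^2)$, with $\eta>0$ so small that the strict inequalities persist. Lemma 2.5, with a large Lipschitz constant, gives a convex interpolant $f_0$. The function $f=f_0+\frac\eta2\|\cdot\|^2$ is strongly convex, and

$$Ab_i=g_i,\qquad Ac_i=-\epsilon g_i,\qquad Ac_i'=\eta c_i'\ \text{ (for Algorithm 2)}.$$

Start from $x_1=w_0=b_1$ and $\lambda_1=1$. If $w_n=b_i$, then $x_{n+1}=c_i$ and

$$\|Aw_n-Ax_{n+1}\|=(1+\epsilon)\|g_i\|\le\mu\|w_n-x_{n+1}\|,$$

so the step-size is kept. In Algorithm 1, $w_{n+1}=b_{i+1}$.

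In Algorithm 2, $n$ is odd, and $w_{n+1}=c_i$, $x_{n+2}=c_i'$, $w_{n+2}=b_{i+1}$. The step-size is kept in the second step too, because $\|\epsilon g_i+\eta c_i'\|\le\mu\epsilon\|g_i\|$ for small $\eta$. □

## 5. Sharpness of the rate

**Theorem 5.1.** Let $0<\mu\le1$ and $\psi>1$, and suppose that $\psi/(\psi-1)$ is not an integer. There are constants $K_0$ and $\kappa_0$, depending only on $\mu$ and $\psi$, with the following property. Whenever $\kappa=L/\eta\ge\kappa_0$, there are a function $f$ on $C=H=L^2(\mathbb R)$ satisfying Assumption 1, a step-size $\lambda_1\ge\mu/L$ of order $\sqrt\kappa/L$, and a point $x_1=w_0\ne x^*$ such that Algorithm 1 has $\lambda_n\equiv\lambda_1$ and

$$\|x_{n+1}-x^*\|\ge\tfrac18\,\|x_1-x^*\|\exp\big(-K_0\,n\,\kappa^{-3/2}\big),\quad\forall n\ge1.$$

The orbit will follow a spiral on which $f$ is almost flat. It takes about $\sqrt\kappa$ short steps, then meets a thin steep layer and makes one long step. Each such cycle reduces the distance to $x^*$ by a proportion of order only $1/\kappa$.

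We define $f$ through its sublevel sets. Prescribing nested convex sublevel sets is a known way of building counterexamples; see [1] for convex functions in the plane. The difficulty here is to keep the Lipschitz constant of $\nabla f$ bounded as the flat parts become flatter.

### 5.1. The spiral

Put $\omega=1/\theta$ and $r_0=\operatorname{dist}(\omega,\mathbb Z)\in(0,\frac12]$. For $\sigma>0$, let $v(t)\in H$ be the multiple of $\xi\mapsto e^{-(\xi-\sigma t)^2}$ with positive coefficient and norm $\frac12$. Then

$$\langle v(t),v(t')\rangle=\tfrac14\chi(t-t'),\qquad\chi(t)=e^{-\sigma^2t^2/2}.$$

Let $\nu(t)=v(t)-v(t+1)$. List the nonnegative elements of $\mathbb Z\cup(\mathbb Z+\omega)$ as $t_0<t_1<\cdots$, so that $t_{2i}=i$. For $0<\alpha\le\sigma^2$, put $\nu_k=\nu(t_k)$ and

$$z_k=\begin{cases}v(i)+\alpha v(i+1),&t_k=i\in\mathbb Z,\\ v(i)+\alpha v(i+1)-\omega\nu(i),&t_k=i+\omega,\ i\in\mathbb Z.\end{cases}$$

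Direct substitution gives

$$z_k-\nu_k=z_{k+2}+\alpha\nu_{k+2}\qquad(k\text{ even}).\tag{5.1}$$

**Lemma 5.2.** There are $\sigma,c_1>0$, depending only on $\mu$ and $\psi$, such that for all $\alpha\le\sigma^2$, all $j>k\ge0$ and all $t$,

$$\langle\nu_k,z_k-z_j\rangle\ge c_1,\qquad\langle\nu_k,z_k\rangle\ge c_1,\qquad\tfrac1{16}\le\|z_k\|^2\le\tfrac12,$$

$$\|\nu(t)\|\le\tfrac12,\qquad\|\nu(t+\omega)-\nu(t)\|\le\tfrac\mu2\|\nu(t)\|.\tag{5.2}$$

*Proof.* As $\sigma\to0$, we have $\|\nu(t)\|\sim\sigma/2$ and $\|v''(t)\|=O(\sigma^2)$, uniformly in $t$. This gives (5.2) and $z_k=v(t_k)+O(\sigma^2)$. Moreover,

$$4\langle\nu(t),v(t)\rangle=1-\chi(1),\qquad
4\langle\nu(t),v(t)-v(t+r)\rangle=1-\chi(1)+\chi(r-1)-\chi(r).$$

The last expression is at least $1-\chi(1)$ for $r\ge\frac12$, and equals $\sigma^2r+O(\sigma^4)$ for $r_0\le r\le\frac12$. So, for small $\sigma$ and all $r\ge r_0$, both inner products are at least $r_0\sigma^2/8$. We have $t_j-t_k\ge r_0$, and replacing the points $v(t_k)$ by $z_k$ changes the inner products by $O(\sigma^3)$. Take $c_1=r_0\sigma^2/16$. □

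Fix this $\sigma$. **From now on, $K$ and the constants in $O(\cdot)$ depend only on $\mu$ and $\psi$.** We will choose $\alpha$ small, put $\delta=\alpha^2$, and finally let a parameter $m$ be large in terms of $\alpha$.

Let $R<\infty$ be the blow-up time of the problem $U''=(1+U)^2$, $U(0)=U'(0)=0$. Fix $M\ge2$ with $Mc_1\ge R+3$, and define

$$a_k=\frac{M\nu_k-z_k}{1-\|z_k\|^2},\qquad s_k(y)=1+\langle a_k,y-z_k\rangle .$$

Lemma 5.2 gives

$$s_k(0)\le-R-1,\qquad s_k(z_j)\le-R-1\quad(j>k).\tag{5.3}$$

By the Gaussian decay of $\chi$, the Gram matrix of $(a_k)$ has bounded absolute row sums. Hence, by Schur's test,

$$\sum_k\langle a_k,y\rangle^2\le K\|y\|^2.\tag{5.4}$$

By (5.3), the inequality $s_k(y)>-R$ forces $\langle a_k,y\rangle>1$. So each $y$ has a neighborhood on which $s_k\le-R$ for all but $O(\|y\|^2)$ indices $k$.

### 5.2. The function

Define $U\in C^1(\mathbb R)$ by $U=0$ on $(-\infty,-R]$ and

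$$U''=\min\{(1+U)^2,\,2m\}\quad\text{on }(-R,\infty).$$

Then $U$ is convex and nondecreasing, and

$$U''\le(1+U)^2,\qquad U''\le2m,\qquad(U')^2\le(1+U)^3.\tag{5.5}$$

As $m\to\infty$, the point where $(1+U)^2=2m$ tends to $0$. At that point $U=O(m^{1/2})$ and $U'=O(m^{3/4})$, and beyond it $U''=2m$. Hence, with $s_+=\max\{s,0\}$,

$$U(s)/m\to s_+^2,\qquad U'(s)/m\to2s_+\qquad\text{locally uniformly}.\tag{5.6}$$

Let $h=2/(\delta m)$ and $I_k=[2kh,(2k+1)h]$ for $k\ge0$. Let $E_k$ be obtained from $I_k$ by removing at most one open subinterval, of length at most $h/8$. We call this subinterval the *gap* of $I_k$; the gaps will be chosen later. Put

$$W_k(\tau)=\big(\operatorname{dist}(\tau,E_k)^{-1/2}-1\big)_+\in[0,\infty],\qquad V_k(s,\tau)=\min\{U(s),W_k(\tau)\},$$

$$\Psi_k(s,\tau)=\delta\int_{-\infty}^\tau V_k(s,\tau')\,d\tau',\qquad G(y,\tau)=\|y\|^2+\sum_{k\ge0}\Psi_k(s_k(y),\tau).$$

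The sum is locally finite. We also write

$$N(y,\tau)=\nabla_yG(y,\tau),\qquad D(y,\tau)=\langle N,y\rangle+\delta\sum_kV_k(s_k(y),\tau).$$

**Lemma 5.3.** Let $\delta$ be small and $m\ge1$. For each $x\ne0$, the equation $G(e^\tau x,\tau)=1$ has a unique solution $\tau(x)$. The function

$$f(x)=\tfrac12e^{-2\tau(x)},\qquad f(0)=0,$$

is continuously differentiable, and for $x\neq0$,

$$\nabla f(x)=e^{-\tau}\frac{N(y,\tau)}{D(y,\tau)},\qquad\tau=\tau(x),\ y=e^\tau x.\tag{5.7}$$

Its gradient is $L_0$-Lipschitz continuous and $(c_0/m)$-strongly pseudo-monotone, where $L_0,c_0>0$ depend neither on $m$ nor on the gaps.

*Proof.* **Convexity of $G$.** Split the integral defining $\Psi_k$ between $E_k$ and its complement. This gives

$$\Psi_k(s,\tau)=T_k(\tau)\frac{U(s)}m+\delta\,\Phi_{k,\tau}(U(s)),\qquad T_k(\tau)=\delta m\,\big|E_k\cap(-\infty,\tau]\big|\in[0,2],\tag{5.8}$$

where $|\cdot|$ is Lebesgue measure and

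$$\Phi_{k,\tau}(u)=\int_0^u\big|\{\tau'\le\tau:\ 0<\operatorname{dist}(\tau',E_k)<(1+\xi)^{-2}\}\big|\,d\xi .$$

The set $E_k$ has at most four boundary points. So the measure in the integrand is a $4$-Lipschitz function of $(1+\xi)^{-2}$ that vanishes at $0$. Hence

$$0\le\Phi_{k,\tau}\le4,\qquad0\le\Phi_{k,\tau}'\le4(1+u)^{-2},\qquad|\Phi_{k,\tau}''|\le8(1+u)^{-3}\ \text{ a.e.}$$

By (5.5),

$$\Phi_{k,\tau}\circ U\ \text{ and its first two derivatives are bounded by }12.\tag{5.9}$$

Thus $\partial_s\Psi_k$ is Lipschitz in $s$, with $-12\delta\le\partial_s^2\Psi_k\le4+12\delta$ almost everywhere. By (5.4), for small $\delta$, the function $G(\cdot,\tau)$ is $1$-strongly convex and its gradient is $K$-Lipschitz. Also $G(0,\tau)=0$ and $N(0,\tau)=0$.

**Definition of $f$.** The function $G$ is jointly $C^1$. For $x\ne0$, the map $\tau\mapsto G(e^\tau x,\tau)$ has derivative $D>0$ and increases from $0$ to $\infty$. This defines $\tau(x)$, and the implicit function theorem gives (5.7). Where $G=1$, convexity and (5.5) give

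$$K^{-1}\le\|y\|\le1,\qquad\|N\|\le K,\qquad1\le D\le Km.\tag{5.10}$$

In particular, $f(x)\le K\|x\|^2$ and $\|\nabla f(x)\|\le K\|x\|$, so $f$ is also $C^1$ at $0$.

**Strong pseudo-monotonicity.** Let $x\ne0$, $\tau=\tau(x)$ and $f(x')\le f(x)$. Then $G(e^\tau x',\tau)\le1=G(e^\tau x,\tau)$. Strong convexity and (5.7) give

$$\langle\nabla f(x),x-x'\rangle\ge\frac{\|x-x'\|^2}{2D}\ge\frac{\|x-x'\|^2}{2Km}.$$

Now apply Lemma 2.4.

**Lipschitz continuity.** By (5.5), $(1+V_k)^{-1}$ is $1$-Lipschitz in $s$. The function

$$(1+V_k)^{-2}=\max\big\{(1+U(s))^{-2},\ \min\{\operatorname{dist}(\tau,E_k),1\}\big\}$$

is $1$-Lipschitz in $\tau$. So the local Lipschitz constants of $V_k$ are at most $(1+V_k)^2$ in $s$ and $(1+V_k)^3$ in $\tau$. Further,

$$\partial_s\Psi_k(s,\tau)=\delta U'(s)\,\big|\{\tau'\le\tau:W_k(\tau')>U(s)\}\big|$$

has local Lipschitz constant at most $\delta(1+V_k)^{3/2}$ in $\tau$, by (5.5).

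Near a point where $G=1$, only $O(1)$ terms are present, and at that point each has $1+V_k\le2D/\delta$. With $K_\delta$ depending also on $\delta$, the local Lipschitz constants there satisfy

$$\operatorname{Lip}_yN\le K,\quad\operatorname{Lip}_\tau N\le K_\delta D^2,\quad\operatorname{Lip}_yD\le K_\delta D^2,\quad\operatorname{Lip}_\tau D\le K_\delta D^3 .$$

The maps $x\mapsto\tau(x)$ and $x\mapsto y$ have local Lipschitz constants at most $Ke^\tau/D$ and $Ke^\tau$. So, as functions of $x$, $N$ and $D$ have local Lipschitz constants at most $K_\delta e^\tau D$ and $K_\delta e^\tau D^2$. By (5.7) and (5.10), the local Lipschitz constant of $\nabla f$ is at most $K_\delta$ on $H\setminus\{0\}$. Since $\nabla f$ is continuous at $0$, it is globally Lipschitz with this constant. □

### 5.3. The gradient near the spiral

Take $\lambda_1=\sqrt m/(2M\theta)$, and put $\varepsilon=1/(\delta\sqrt m)$. Near the $k$-th point of the spiral we use the coordinate $X=e^{2kh}x$. Define

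$$u_k(X)=\theta\lambda_1e^{2kh}\nabla f(e^{-2kh}X),\qquad\tau_k(X)=\tau(e^{-2kh}X),\qquad G_k(X,\tau)=G(e^{\tau-2kh}X,\tau).$$

If $\lambda_n=\lambda_1$ and $w_n$ has coordinate $X$, then $w_{n+1}$ and $x_{n+1}$ have coordinates $X-u_k(X)$ and $X-\omega u_k(X)$. Finally, let

$$F_k(X)=\frac1M\Big(X+\frac{1-\|X\|^2}{s_k(X)}\,a_k\Big),\qquad\text{so that }F_k(z_k)=\nu_k .$$

By (5.3), there is $r>0$, depending only on $\mu$ and $\psi$, such that $\|X-z_k\|\le2r$ implies

$$s_j(X)\le-R\ \ (j<k),\quad\tfrac12\le s_k(X)\le2,\quad\tfrac14\le\frac{1-\|X\|^2}{s_k(X)^2}\le\tfrac32,\quad\|F_k(X)\|\ge\tfrac12\|\nu_k\|.\tag{5.11}$$

Let $B_k$ be the closed ball with center $z_k$ and radius $r$.

**Lemma 5.4.** For small $\delta$ and large $m$, the following hold for all $k$.

(i) For $X\in B_k$, we have $\tau_k(X)\in I_k$, and $u_k(X)$ does not depend on the gaps of $I_j$ with $j\ne k$.

(ii) If $X\in B_k$ and $\tau_k(X)\in E_k$, then $u_k(X)=\varepsilon\big(\nu_k+O(\|X-z_k\|+\delta)\big)$.

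(iii) Given $X^\circ\in B_k$, the gap of $I_k$ can be chosen so that $\tau_k(X^\circ)$ is its midpoint and

$$u_k(X^\circ)=\|\nu_k\|\frac{F_k(X^\circ)}{\|F_k(X^\circ)\|}+O(\delta).$$

For every $X\in B_k$, the function $G_k(X,\cdot)$ increases by $O(\delta^3\varepsilon)$ across this gap.

*Proof.* Let $X\in B_k$, $\tau\in I_k$ and $y=e^{\tau-2kh}X=X+O(h)$. The terms of $G$ with $j<k$ vanish near $y$, by (5.11). Those with $j>k$ have $T_j(\tau)=0$ and $V_j\le h^{-1/2}\le\sqrt m$. They do not depend on their gaps, because a gap changes $W_j$ only inside that gap. Hence (5.6), (5.8) and (5.9) give, for large $m$,

$$G_k(X,\tau)=\|X\|^2+T_k(\tau)s_k(X)^2+O(\delta),\tag{5.12}$$

$$N=2X+2T_k(\tau)s_k(X)a_k+O(\delta),\qquad D=\delta\big(V_k+O(\sqrt m)\big).\tag{5.13}$$

On $I_k$, the function $T_k$ increases from $0$ to at least $\frac74$. By (5.11) and (5.12), $G_k(X,\cdot)$ crosses $1$ in $I_k$. This proves (i).

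At the crossing, (5.12) and (5.13) give $N=2MF_k(X)+O(\delta)$. So (5.7) yields

$$u_k(X)=\frac{\sqrt m}{D}\big(F_k(X)+O(\delta)\big).\tag{5.14}$$

If the crossing lies in $E_k$, then $V_k=U(s_k(y))$ and $D=\delta m\,(s_k(X)^2+O(\delta))$. This proves (ii).

For (iii), use a gap of half-length

$$\ell=\frac{\delta^2\|\nu_k\|^2}{m\|F_k(X^\circ)\|^2}\le\frac{4\delta^2}m .$$

Slide it across $I_k$, and let $\tau^\circ$ be its midpoint. The value $G_k(X^\circ,\tau^\circ)$, computed with this gap, depends continuously on $\tau^\circ$. By (5.12), it is below $1$ in the leftmost position and above $1$ in the rightmost position. Choose a position where it equals $1$.

At $(X^\circ,\tau^\circ)$ we have $V_k=\ell^{-1/2}-1$ for large $m$, and hence

$$D=\sqrt m\,\Big(\frac{\|F_k(X^\circ)\|}{\|\nu_k\|}+O(\delta)\Big).$$

The formula for $u_k(X^\circ)$ follows from (5.14). Finally, $\partial_\tau G_k=D$, and by (5.13) the integral of $D$ over the gap is at most $\delta\big(4\sqrt\ell+O(\ell\sqrt m)\big)=O(\delta^3\varepsilon)$. □

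### 5.4. Proof of Theorem 5.1

Here $x^*=0$. Since $C=H$, the rule (1.2) keeps the step-size whenever

$$\|Aw_n-Ax_{n+1}\|\le\mu\|Aw_n\|.\tag{5.15}$$

Start from $x_1=w_0=z_0+\alpha\nu_0$. We construct the orbit and the gaps in cycles $i=0,1,\dots$. In cycle $i$, write $k=2i$, $z=z_k$ and $\nu=\nu_k$, and let $\Pi$ be the orthogonal projection onto $\nu^\perp$.

The induction hypothesis is that the cycle begins with step-size $\lambda_1$ at an iterate with coordinate

$$X_0=z+\alpha\nu+e,\qquad\|e\|\le\alpha^{3/2}.\tag{5.16}$$

During the cycle we choose the gaps of $I_k$ and $I_{k'}$, where $t_{k'}=i+\omega$. Different cycles use different intervals. By Lemma 5.4(i), their choices do not affect one another.

**Step 1: the short steps.** First leave $I_k$ without a gap, and put $X_{j+1}=X_j-u_k(X_j)$. By Lemma 5.4(ii), $u_k=\varepsilon(\nu+O(\alpha))$ within distance $\alpha$ of $z$. By induction on $j$, as long as $j\varepsilon\le2\alpha$,

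$$X_j=z+(\alpha-j\varepsilon)\nu+e+O(\alpha^2),\qquad\|X_j-z\|\le\alpha .$$

Let $J$ be the first index with $\langle\nu,X_J-z\rangle\le0$. For small $\alpha$ and large $m$,

$$\frac\alpha2\le J\varepsilon\le2\alpha,\qquad X_J=z+\Pi e+O(\alpha^2).\tag{5.17}$$

Here the component of $X_J-z$ along $\nu$ is $O(\varepsilon)$, by the choice of $J$.

**Step 2: inserting the gap.** Choose the gap of $I_k$ by Lemma 5.4(iii) with $X^\circ=X_J$. We check that this leaves the short steps unchanged and that they satisfy (5.15).

For $j<J$, the iterate $X_j$ and its trial point $X_j-\omega u_k(X_j)$, as computed in Step 1, both have the form

$$X=X_J+t\varepsilon\big(\nu+O(\alpha)\big),$$

with $t=J-j$ and $t=J-j-\omega$, respectively. In both cases $|t|\ge r_0$, because $\omega$ is not an integer, and $|t|\varepsilon=O(\alpha)$.

At $(X_J,\tau^\circ)$ we have $G_k=1$ and $\nabla_XG_k=2M\nu+O(\alpha)$. This gradient is $K$-Lipschitz in $X$, so

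$$G_k(X,\tau^\circ)-1=2Mt\varepsilon\big(\|\nu\|^2+O(\alpha)\big).$$

For small $\alpha$, this exceeds in absolute value the variation $O(\delta^3\varepsilon)$ across the gap. Hence $\tau_k(X)$ lies outside the gap, and it lies to the left of the gap when $t>0$.

To the left of the gap, $G$, $N$ and $D$ are unchanged. So $X_0,\dots,X_J$ are still consecutive iterates. By Lemma 5.4(ii), $u_k=\varepsilon(\nu+O(\alpha))$ at each $X_j$ with $j<J$ and at its trial point. Thus (5.15) holds for these steps when $\alpha$ is small.

**Step 3: the long step is accepted.** By Lemma 5.4(iii), $u_k(X_J)=\nu+O(\alpha)$. The trial point of this step is therefore

$$z-\omega\nu+O(\alpha)=z_{k'}+O(\alpha).$$

Passing to the $k'$-th coordinate multiplies it by $1+O(h)$, so it lies in $B_{k'}$. Choose the gap of $I_{k'}$ by Lemma 5.4(iii) at this point. There $u_{k'}=\nu_{k'}+O(\alpha)$. By (5.2), inequality (5.15) holds for the long step as well.

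**Step 4: the error does not grow.** Let $\mathcal J(X)=X-\|\nu\|F_k(X)/\|F_k(X)\|$, so that $\mathcal J(z)=z-\nu$. For $\xi\perp\nu$ we have $(1-\|z\|^2)\langle a_k,\xi\rangle=-\langle z,\xi\rangle$. Differentiation therefore gives $F_k'(z)\xi=(\xi-\langle z,\xi\rangle a_k)/M$, and

$$\mathcal J'(z)\xi=\xi-\Pi F_k'(z)\xi=\xi-\frac1M\Big(\xi+\frac{\langle\Pi z,\xi\rangle}{1-\|z\|^2}\,\Pi z\Big).$$

Since $\|z\|^2\le\frac12$, this is a self-adjoint operator on $\nu^\perp$ with spectrum in $[1-2/M,\,1-1/M]$. By (5.17), Lemma 5.4(iii) and Taylor's formula, the next iterate is

$$X_J-u_k(X_J)=z-\nu+e',\qquad\|e'\|\le\Big(1-\frac1M\Big)\alpha^{3/2}+O(\alpha^2).$$

Passing to the $(k+2)$-th coordinate adds $O(h)$. By (5.1), the hypothesis (5.16) holds for cycle $i+1$, provided $\alpha$ is small and $m$ is large. All the smallness conditions are independent of $i$, so the induction is complete.

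**Step 5: the rate.** Fix $\alpha$, and with it $\delta$ and $L_0$. By (5.17), each cycle contains at least $\alpha/(2\varepsilon)=\alpha^3\sqrt m/2$ iterations. Since $\|z_k\|\ge\frac14$, every point $x_{n+1}$ computed in cycle $i$ has norm at least $\frac18e^{-4ih}$. As $h=2/(\alpha^2m)$ and $\|x_1\|\le1$,

$$\|x_{n+1}\|\ge\tfrac18\|x_1\|\exp\big(-16\,\alpha^{-5}m^{-3/2}\,n\big).$$

Given $\eta$ and $L$ with $\kappa$ large, take $m=c_0\kappa/L_0$. Multiply $f$ by $L/L_0$ and divide $\lambda_1$ by the same number. The orbit is unchanged. By Lemma 5.3, the new gradient is $L$-Lipschitz continuous and $\eta$-strongly pseudo-monotone. The new step-size satisfies $\lambda_1L=L_0\sqrt m/(2M\theta)$, which is of order $\sqrt\kappa$. □

## 6. Conclusion

For Lipschitz continuous, strongly pseudo-monotone gradients and feasible starting points, both golden ratio projection algorithms can be run without knowing $\eta$ or $L$ exactly when $\mu\le1$.

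Let $r(\kappa)$ be the supremum of the R-linear factors of Algorithm 1 over all such problems in Hilbert spaces with $L/\eta=\kappa$, and over all $\lambda_1\ge\mu/L$. For $\mu\le1$, $\psi/(\psi-1)\notin\mathbb N$ and large $\kappa$, Theorems 3.2 and 5.1 give

$$\frac{\mu\theta^2}{97}\,\kappa^{-3/2}\ \le\ 1-r(\kappa)\ \le\ K_0\,\kappa^{-3/2}.$$

This covers the golden ratio, for which $\psi/(\psi-1)=(3+\sqrt5)/2$. We have not proved that the exponent is attained for Algorithm 2, for integer values of $\psi/(\psi-1)$, or in a fixed finite dimension.

## References

[1] J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. Mathematical Programming, 195:553–603, 2022.

[2] Z. Chu and C. Zhang. R-linear convergence analysis of two golden ratio projection algorithms for strongly pseudo-monotone variational inequalities. Optimization Eruditorum, 1(1):45–55, 2024.

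[3] C. Guille-Escuret, A. Ibrahim, B. Goujaud, and I. Mitliagkas. Gradient descent is optimal under lower restricted secant inequality and upper error bound. Advances in Neural Information Processing Systems, 35, 2022.

[4] P. D. Khanh and P. T. Vuong. Modified projection method for strongly pseudomonotone variational inequalities. Journal of Global Optimization, 58(2):341–350, 2014.

[5] D. S. Kim, P. T. Vuong, and P. D. Khanh. Qualitative properties of strongly pseudomonotone variational inequalities. Optimization Letters, 10:1669–1679, 2016.

[6] G. Kotsalis, G. Lan, and T. Li. Simple and optimal methods for stochastic variational inequalities, I: Operator extrapolation. SIAM Journal on Optimization, 32(3):2041–2073, 2022.

[7] F. Lara, R. T. Marcavillaca, and P. T. Vuong. Characterizations, dynamical systems and gradient methods for strongly quasiconvex functions. Journal of Optimization Theory and Applications, 2025.

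[8] Y. Malitsky. Golden ratio algorithms for variational inequalities. Mathematical Programming, 184(1):383–410, 2020.

[9] Y. Malitsky and K. Mishchenko. Adaptive gradient descent without descent. Proceedings of the 37th International Conference on Machine Learning, 2020.

[10] Y. Shehu, Q. L. Dong, and L. L. Liu. Fast alternated inertial projection algorithms for pseudo-monotone variational inequalities. Journal of Computational and Applied Mathematics, 415:114517, 2022.

[11] S. Soe, M. K. Tam, and V. Vetrivel. GRAAL for variational inequalities revisited: sharp parameter range and adaptive step sizes. arXiv:2610.34975, 2026.

[12] A. B. Taylor, J. M. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Mathematical Programming, 161:307–345, 2017.

[13] D. V. Thong and P. T. Vuong. R-linear convergence analysis of inertial extragradient algorithms for strongly pseudo-monotone variational inequalities. Journal of Computational and Applied Mathematics, 406:114003, 2022.
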